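# On the Exact Threshold for Symmetry Breaking in the Binary Double-Sided Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two fair bits $X$ and $Y$, which differ with probability $p$, are summarized separately by $U$ and $V$. One wishes to maximize $I(U;V)$ under constraints on $I(U;X)$ and $I(V;Y)$. Westover and O'Sullivan conjectured in 2008 that binary symmetric channels always solve this problem. The conjecture is known to fail when $X=Y$ and to hold once time sharing is allowed, but the set of $p$ for which it is true has remained unknown. We determine this set. Symmetric channels are optimal at all rates if and only if $p^*\le p\le 1-p^*$, where $p^*$ is defined by an explicit inequality and satisfies $0.015<p^*\le 0.02$. This also proves the threshold conjecture of Dikshtein, Ordentlich and Shamai, with the best rate-independent threshold. Each channel can be encoded by its precision-recall curve, in which the mutual informations are linear.

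**Keywords:** information bottleneck, trade-off curve, Mrs. Gerber's lemma, biclustering

## 1 Introduction

How much two separate summaries of correlated data can say about each other is an old question in information theory. It arises in distributed testing of independence (Han, 1987), in pattern recognition (Westover and O'Sullivan, 2008) and in biclustering (Pichler et al., 2022). Its basic instance involves two fair bits $X,Y$ that differ with probability $p$. If only one of them is summarized, Mrs. Gerber's lemma (Wyner and Ziv, 1973) shows that a binary symmetric channel (BSC) is optimal.

Westover and O'Sullivan (2008, Conjecture 1, Eq. 14) conjectured the two-sided analogue. It amounts to saying that, for every Markov chain $U-X-Y-V$ and all $q_1,q_2\in[0,\frac12]$,

$$H(X|U)\ge h(q_1),\quad H(Y|V)\ge h(q_2)\quad\Longrightarrow\quad I(U;V)\le \log 2-h(q_1*p*q_2). \tag{1}$$

Here $h$ is the binary entropy and $q*q'=q(1-q')+q'(1-q)$.

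Several works have since examined this statement. Pichler et al. (2022) reported a counterexample at $p=0$, and conjectured that BSCs suffice after the achievable region is convexified. Dikshtein et al. (2022) named the problem the *double-sided information bottleneck*. They showed that BSCs are optimal in the low-correlation regime $p\to\frac12$ and suboptimal at high correlation. They conjectured that a Z channel and an S channel are optimal at $p=0$, and that BSCs are exactly optimal once $p$ exceeds a threshold depending on the rates. Recently, Pichler (2026) proved the convexified conjecture, and settled the case $p=0$ for binary channels. Since the BSC region is not convex, the convexified statement does not imply (1). To our knowledge, (1) has not been established for any explicit $p\in(0,\frac12)$.

In this work we find all values of $p$ for which (1) holds. The problem can be restated in terms from the evaluation of generative models. Siry et al. (2020) showed that the precision-recall (PR) curve and the Lorenz curve of two distributions are related by Legendre duality. Building on Liese and Vajda (2006), they also expressed $\phi$-divergences as weighted integrals of the PR curve. A channel with binary input is a pair of distributions, so our problem becomes the maximization of a bilinear form in two such curves.

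Section 2 sets up this dictionary. Section 3 computes the value $p^*$ below which some pair of BSCs is locally unstable. Section 4 contains the main contribution: for $p\ge p^*$, no asymmetric pair is optimal, however far it lies from the BSCs (Theorem 13). Three technical lemmas are proved in the appendices.

## 2 Background on channels and trade-off curves

Logarithms are natural. The variables $X,Y$ are uniform on $\{-1,1\}$, with $\mathbb E[XY]=\rho=1-2p$. Replacing $Y$ by $-Y$ if needed, we assume $\rho\ge0$. We write

$$\Phi(x)=(1+x)\log(1+x),\qquad \varphi(x)=\tfrac12\big(\Phi(x)+\Phi(-x)\big)=\log2-h\big(\tfrac{1-x}2\big).$$

### 2.1 The double-sided bottleneck

**Definition 1.** For $a,b\in[0,1]$, let $R_\rho(a,b)$ be the supremum of $I(U;V)$ over Markov chains $U-X-Y-V$ such that $I(U;X)\le\varphi(a)$ and $I(V;Y)\le\varphi(b)$. The alphabets of $U$ and $V$ are arbitrary.

Two BSCs with crossover probabilities $\frac{1-a}2$ and $\frac{1-b}2$ show that $R_\rho(a,b)\ge\varphi(\rho ab)$. Statement (1) says that equality holds for all $a,b$.

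### 2.2 PR and Lorenz curves of a channel

Let $P$ and $Q$ be the laws of $U$ given $X=1$ and $X=-1$. Their PR curve (Sajjadi et al., 2018) is parameterized by $\alpha_\lambda=(\lambda P\wedge Q)(\Omega)$. By Siry et al. (2020), $\lambda-\alpha_\lambda$ is the Legendre transform of their Lorenz curve.

Set $A=\mathbb E[X|U]$ and $B=\mathbb E[Y|V]$. Every centered law on $[-1,1]$ occurs as the law of $A$: take $P$ and $Q$ with densities $1+s$ and $1-s$ with respect to it. In expectations involving both $A$ and $B$, the two are taken to be independent.

**Definition 2.** The *precision gap* of the channel is, for $s\in(-1,1)$ and $\lambda=\frac{1-s}{1+s}$,

$$\Delta_A(s):=\tfrac{1+s}2\big(\min(\lambda,1)-\alpha_\lambda\big)=\mathbb E(A-s)_+-(-s)_+ .$$

This is the statistical information of DeGroot (1962) at prior $\frac{1-s}2$. Its integral representations take the following form.

**Proposition 3.** Let $w_B(s)=\mathbb E\frac{\rho^2B^2}{1+\rho sB}$. Then

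$$I(U;X)=\mathbb E\varphi(A)=\int_{-1}^1\frac{\Delta_A(s)}{1-s^2}\,ds,$$

$$I(U;V)=\mathbb E\Phi(\rho AB)=\int_{-1}^1 w_B(s)\Delta_A(s)\,ds=\iint\frac{2\rho^2\,\Delta_A(s)\Delta_B(t)}{(1+\rho st)^3}\,ds\,dt .$$

*Proof.* With respect to the products of their marginals, the laws of $(U,X)$ and $(U,V)$ have densities $1+AX$ and $1+\rho AB$. This gives the two expectations. For $\phi$ convex, continuous on $[-1,1]$ and $C^2$ inside, Taylor's formula gives $\mathbb E\phi(A)=\phi(0)+\int\phi''\Delta_A$. The remaining identities follow. ∎

## 3 The threshold

### 3.1 Tilting two symmetric curves

By the duality just recalled, the atoms of $A$ correspond to the edges of the Lorenz curve. A BSC has two edges and a symmetrically placed vertex. Moving this vertex sideways at constant rate lowers $I(U;V)$ to second order. If the vertex of the other channel moves the opposite way, however, a positive cross term appears. The next quantity compares the two effects.

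**Definition 4.** For $a,b\in(0,1)$, $\rho\in(0,1]$ and $z=\rho ab$, let

$$T(x)=\frac{x}{(1-x^2)\operatorname{artanh}x}-1,\qquad \Sigma_\rho(a,b)=z^2\Big(\frac{T(a)}{T(z)}-1\Big)\Big(\frac{T(b)}{T(z)}-1\Big).$$

We define

$$\rho^*=\sup\{\rho\in(0,1]:\ \Sigma_\rho(a,b)\ge1\text{ for all }a,b\in(0,1)\},\qquad p^*=\frac{1-\rho^*}2 .$$

**Proposition 5.** If $\Sigma_\rho(a,b)<1$, then $R_\rho(a,b)>\varphi(\rho ab)$.

*Proof.* Expanding $\Phi$ in a power series gives

$$I(U;X)=\sum_{n\ge2\text{ even}}\frac{\mathbb EA^n}{n(n-1)},\qquad I(U;V)=\sum_{n\ge2}\frac{\rho^n\,\mathbb EA^n\,\mathbb E(-B)^n}{n(n-1)} .$$

For small $\beta$, let $A$ take the values $a_\beta(\beta\pm1)$ with probabilities $\frac{1\mp\beta}2$. The scale $a_\beta$ is fixed by $I(U;X)=\varphi(a)$, and is a smooth even function of $\beta$. We have

$$\mathbb EA^n=\begin{cases}a_\beta^n\big(1+\frac{n(n-3)}2\beta^2+O(\beta^4)\big)& n\text{ even},\\[2pt] a_\beta^n\big((n-1)\beta+O(\beta^3)\big)& n\text{ odd}.\end{cases}$$

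The atoms stay away from $\pm1$, so the series may be expanded term by term. We use the following sums over $n\ge2$:

$$\sum_{\text{even}}\frac{x^n}{n-1}=x\operatorname{artanh}x,\quad \sum_{\text{even}}\frac{n-3}{n-1}x^n=(T(x)-1)\,x\operatorname{artanh}x,\quad \sum_{\text{odd}}\frac{n-1}{n}x^n=T(x)\operatorname{artanh}x .$$

The rate constraint yields $a_\beta=a\big(1+\frac12(1-T(a))\beta^2+O(\beta^4)\big)$. Construct $-B$ in the same way from $b$ and a parameter $\gamma$. Then, up to terms of order four,

$$\frac{I(U;V)-\varphi(z)}{\operatorname{artanh}z}=T(z)\beta\gamma-\frac z2\big(T(a)-T(z)\big)\beta^2-\frac z2\big(T(b)-T(z)\big)\gamma^2 .$$

This quadratic form is indefinite when $\Sigma_\rho(a,b)<1$. ∎

### 3.2 Locating the threshold

We now pass to hyperbolic coordinates. For $L>0$, let

$$f_L(x)=\operatorname{artanh}(\tanh L\tanh x)=\tfrac12\log\frac{\cosh(L+x)}{\cosh(L-x)} .$$

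This function is odd, increasing, and concave on $\mathbb R^+$. Its inverse $F_L$, defined on $(-L,L)$, satisfies

$$F_L(w)=\tfrac12\log\frac{\sinh(L+w)}{\sinh(L-w)},\qquad F_L'(w)=\frac{\coth(L-w)+\coth(L+w)}2=\frac{\coth L}{1-\sinh^2w/\sinh^2L}. \tag{2}$$

The noise between $X$ and $Y$ acts through $f(x)=\operatorname{artanh}(\rho\tanh x)$, which is $f_J$ when $\rho=\tanh J$. Its derivative is

$$f'(x)=\frac{\rho}{1+(1-\rho^2)\sinh^2x}. \tag{3}$$

Finally, let $C(x)=x\coth x$, $G=C'$ and $\kappa(x)=\dfrac{2x}{3G(x)}$.

**Lemma 6.** We have $G'>0$ and $\kappa(0)=1$. Moreover, for $x>0$:

1. $\kappa(x)\le(1+x^2/15)^2$;
2. $0<\kappa'(x)/\kappa(x)\le\frac13$;
3. $\kappa(x)$ is a concave function of $\sinh^2x$.

*Proof.* See Appendix A. ∎

For $0<K<L$, set

$$\iota(L,K)=\frac{\kappa(K)\sinh^2L-\kappa(L)\sinh^2K}{\sinh^2L-\sinh^2K}.$$

This is the intercept at $0$ of a chord of the increasing concave function in item 3. Hence $\iota$ is nondecreasing in each argument, and $1\le\iota(L,K)\le\kappa(K)$.

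**Proposition 7.** If $a=\tanh L$, $b=\tanh M$ and $\rho ab=\tanh K$, then

$$\frac1{\Sigma_\rho(a,b)}=\frac{\kappa(L)f'(L)}{\iota(L,K)}\cdot\frac{\kappa(M)f'(M)}{\iota(M,K)} . \tag{4}$$

Moreover, $\Sigma_\rho\ge1$ on $(0,1)^2$ if and only if $\rho\le\rho^*$, and $0.96\le\rho^*<0.97$.

*Proof.* Since $T(\tanh x)=\frac{2\sinh^2x}{3\kappa(x)}$, we have

$$\frac{\iota(L,K)}{\kappa(L)}=\frac{\rho^2b^2(1-a^2)}{1-\rho^2b^2}\Big(\frac{T(a)}{T(z)}-1\Big),\qquad f'(L)=\frac{\rho(1-a^2)}{1-\rho^2a^2}.$$

These identities and their counterparts for $M$ give (4).

The ratio $T(z)/z=G(K)\frac{\sinh 2K}{2K}$ is increasing. Thus $T(a)z/T(z)-z$ is positive and decreasing in $z\in(0,a)$. Likewise $T(b)/T(z)-1$ times $z$ is positive and decreasing, so $\Sigma_\rho(a,b)$ decreases continuously with $\rho$. This proves the equivalence.

For $\rho=0.96$ and $y=x^2$, Eq. (3) and Lemma 6 give

$$\frac1{f'(x)}-\kappa(x)\ge1.04+0.08\Big(y+\frac{y^2}3\Big)-\Big(1+\frac y{15}\Big)^2=\frac1{25}-\frac{4y}{75}+\frac{y^2}{45}>0 .$$

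Hence $\Sigma_{0.96}\ge1$ by (4).

For $\rho=0.97$, take $a=b=2^{-1/2}$, so that $z=0.485$. Then $T(a)<0.6046$ and $T(z)>0.1976$. Therefore $z(T(a)/T(z)-1)<0.999$, and $\Sigma_{0.97}(a,b)<1$. ∎

## 4 Optimal trade-off curves

Until Theorem 13, we assume $0<\rho<1$ and $a,b\in(0,1)$. We first attach a skew to each optimal channel. We then bound how much an optimal channel amplifies the skew it faces (§4.2), and how much the noise reduces skew (§4.3). An asymmetric optimum requires these effects to cancel, which will force $\Sigma_\rho<1$ somewhere.

### 4.1 An optimal Lorenz curve has a single vertex

The envelope argument below goes back to Witsenhausen and Wyner (1975). The sufficiency of binary alphabets is not new: see Dikshtein et al. (2022), and Tang and Chen (2026) for the one-sided problem. We give a proof because we also need the barycenter condition.

**Proposition 8.** The supremum $R_\rho(a,b)$ is attained. For every optimal pair, both rate constraints are tight, and each of $A,B$ takes exactly two values, both in $(-1,1)$. If $a_1<0<a_2$ are the values of $A$, then the weights $w_B(s)$ and $\frac1{1-s^2}$ have the same barycenter on $[a_1,a_2]$. The same holds with $A$ and $B$ exchanged.

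*Proof.* Centered laws on $[-1,1]$ form a weakly compact set, on which the informations of Proposition 3 are continuous. So an optimal pair exists. Its value is positive, hence neither $A$ nor $B$ is almost surely zero.

Fix $B$. The objective and the constraint are linear in $\Delta_A$, so the optimal value is a concave nondecreasing function of the allowed rate. Let $\mu\ge0$ be a supergradient at $\varphi(a)$. Then $\mu(\varphi(a)-I(U;X))=0$, and $A$ maximizes, among all centered laws,

$$\mathbb E\Psi(A)=\int\frac{r(s)-\mu}{1-s^2}\,\Delta_A(s)\,ds,$$

where $\Psi(s)=\mathbb E\Phi(\rho sB)-\mu\varphi(s)$ and $r(s)=(1-s^2)w_B(s)$. If $\mu=0$, then $\Psi$ is strictly convex. This forces $|A|=1$, which violates the constraint. Thus $\mu>0$ and the constraint is tight.

The weight $r$ is strictly concave, because

$$\frac{d^2}{ds^2}\,\frac{1-s^2}{1+cs}=-\frac{2(1-c^2)}{(1+cs)^3}.$$

Hence $\{\Psi''\le0\}$ consists of at most two intervals, and $\Psi$ is strictly concave on each.

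Let $\ell\ge\Psi$ be an affine function supporting the concave envelope of $\Psi$ at $0$. The law of $A$ is carried by $\{\Psi=\ell\}$. This set avoids $\pm1$, where $\Psi'=\mp\infty$. It lies in $\{\Psi''\le0\}$, so it has at most two points. Therefore $A$ takes exactly two values, and $\ell$ is tangent to $\Psi$ at both. It follows that $\int_{a_1}^{a_2}\Psi''=\int_{a_1}^{a_2}s\Psi''=0$, which gives the barycenter condition. ∎

Write the values of $A$ as $\tanh(u\pm L)$ and those of $B$ as $\tanh(-v\pm M)$, with $|u|<L$ and $|v|<M$. We call $u$ and $v$ the *skews*. The pair consists of BSCs exactly when $u=v=0$. The map $(A,B)\mapsto(-A,-B)$ reverses both skews, and $(A,B)\mapsto(-B,-A)$ exchanges $(u,L,a)$ with $(v,M,b)$. Both maps preserve optimality.

Define the parameters seen through the noise by

$$f(L\pm u)=\tilde L\pm\tilde u,\qquad f(M\pm v)=\tilde M\pm\tilde v,$$

and define $\xi,\sigma,g,K$ by

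$$\xi=f_L(u),\qquad \sigma=u-\tilde v,\qquad f_L(\sigma\pm\tilde M)=g\pm K .$$

In particular $0<K<L$.

To make the barycenter condition explicit, consider a weight $1/((1+c_1s)(1+c_2s))$ with $c_j=\tanh y_j$. Map $[a_1,a_2]$ affinely onto $[-1,1]$, with new variable $x$. Then $1+c_js$ is proportional to $1+x\tanh\ell_j$, where

$$\ell_j=\tfrac12\log\frac{1+c_ja_2}{1+c_ja_1}=f_L(u+y_j)-\xi .$$

Since $\int_{-1}^1\frac{dx}{1+x\tanh\ell}=2C(\ell)$, partial fractions show that the barycenter is at

$$x=-\frac{C(\ell_2)-C(\ell_1)}{\ell_2-\ell_1}. \tag{5}$$

The weight $\frac1{1-s^2}$ corresponds to $y_j=\mp\infty$. As $B$ is centered and two-valued, $w_B$ is proportional to the weight with $y_j=-\tilde v\mp\tilde M$. The barycenter condition therefore reads

$$O(\xi-g,K)=O(\xi,L),\qquad\text{where}\quad O(\xi,L):=\frac{C(\xi+L)-C(\xi-L)}{2L},\quad O(\xi,0):=G(\xi). \tag{6}$$

The function $O$ is strictly increasing in its first argument, since $G'>0$. For the weight $w_B$, the quantity $2(\ell_2-\ell_1)=4K$ is the log odds ratio of the $2\times2$ joint law of $\mathbb E[X|U]$ and $\mathbb E[Y|V]$. Thus $K$ is unchanged when the two sides are exchanged.

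### 4.2 The skew added by an optimal channel

Equation (6) is controlled by the following monotonicity.

**Lemma 9.** For every $c>0$, the function $L\mapsto O(c\,\kappa(L),L)$ is nondecreasing on $[0,\infty)$.

*Proof.* See Appendix B. ∎

**Proposition 10.** Consider an optimal pair with $u>0$. Then $0<\tilde v<u$, and

1. $u/\tilde v\le\kappa(L)$;
2. if $\sinh L\le3$, then $u/\tilde v\le\kappa(L)/\iota(L,K)$.

*Proof.* We begin by counting sign changes, in the manner of Karlin and Novikoff (1963). Let $\mathcal I=[u-L,u+L]$, and let $s_0>0$ be the mean of $\tanh$ over $\mathcal I$. For $t>0$, set

$$\psi=(\tanh-s_0)\mathbf 1_{\mathcal I},\qquad n(t)=\psi(\tilde v+t)+\psi(\tilde v-t),\qquad W_m(t)=\frac1{\cosh^2t+\sinh^2m}.$$

Under the substitution $s=\tanh x$, the two weights of Proposition 8 become $dx$ and a multiple of $W_{\tilde M}(x-\tilde v)\,dx$. Hence

$$\int_0^\infty n=\int_0^\infty n\,W_{\tilde M}=0. \tag{7}$$

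As long as both points $\tilde v\pm t$ lie in $\mathcal I$,

$$n(t)=\frac{2\sinh2\tilde v}{\cosh2\tilde v+\cosh2t}-2s_0. \tag{8}$$

Where only one of them does, $n$ is strictly monotone. In particular, $n$ is not almost everywhere zero. Since $W_{\tilde M}$ is strictly decreasing, (7) forces $n$ to change sign at least twice.

- If $\tilde v\ge u$, then (8) is decreasing. The right point leaves $\mathcal I$ first, removing a positive term, and the remaining term is decreasing. So $n$ changes sign at most once.
- If $\tilde v\le0$, then (8) is negative. Afterwards only the right point contributes, and its term is increasing. Again $n$ changes sign at most once.

In both cases the first phase may be empty. We conclude that $0<\tilde v<u$. Then $n$ is decreasing in the first phase and increasing in the second, so its signs are $+,-,+$.

*Item 1.* The function $W_0=W_{\tilde M}/(1-W_{\tilde M}\sinh^2\tilde M)$ is a convex function of $W_{\tilde M}$. Subtract from it the affine function of $W_{\tilde M}$ that agrees with it at the two sign changes of $n$. The difference also has signs $+,-,+$, so (7) gives $\int nW_0\ge0$.

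By (5) in the limit $y_1=y_2=-\tilde v$, and then by Lemma 9, this means

$$G\big(\xi-f_L(\sigma)\big)\ge O(\xi,L)\ge G\big(\xi/\kappa(L)\big).$$

With $\tau=1-1/\kappa(L)$, concavity now gives $f_L(\sigma)\le\tau f_L(u)\le f_L(\tau u)$. Hence $\sigma\le\tau u$, which is item 1.

*Item 2.* Since $\sigma>0$, we have $0<g<L-K$. By (6) and Lemma 9, $\xi-g\ge\xi\kappa(K)/\kappa(L)$. Together with Lemma 6, this gives

$$\frac g\xi\le1-\frac{\kappa(K)}{\kappa(L)}\le\frac{L-K}3. \tag{9}$$

For $d=L\pm K$ and $y\in[0,1]$, we deduce

$$\frac{\sinh(gy)}{\sinh d}\le\frac{gy}{L-K}\le\frac{\xi y}3\le\frac{\sinh(\xi y)}{\sinh L}.$$

By (2), it follows that $F_d'(gy)\le\coth d\cdot F_L'(\xi y)/F_L'(0)$. Using (2) again, and $F_L(\xi)=u$,

$$\sigma=\frac{F_L(K+g)-F_L(K-g)}2=g\int_0^1\frac{F'_{L-K}(gy)+F'_{L+K}(gy)}2\,dy\le g\,\frac{F_L'(K)}{F_L'(0)}\,\frac u\xi .$$

The first inequality of (9) now yields

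$$\frac{\tilde v}u=1-\frac\sigma u\ge1-\frac{\sinh^2L}{\sinh^2L-\sinh^2K}\Big(1-\frac{\kappa(K)}{\kappa(L)}\Big)=\frac{\iota(L,K)}{\kappa(L)}.\qquad∎$$

### 4.3 The skew removed by the noise

We compare a skewed channel with the BSC that has the same width after the noise. This BSC generally has a different rate. Accordingly, define $L^*$ and $M^*$ by

$$f(L^*)=\tilde L,\qquad f(M^*)=\tilde M .$$

By concavity of $f$, we have $0<L^*\le L$ and $0<M^*\le M$.

**Lemma 11.** Let $0<u<L$.

1. If $\sinh L\le3$, then $\kappa(L)\,\tilde u/u<\kappa(L^*)f'(L^*)$.
2. If $\sinh L\ge3$ and $\rho\le0.97$, then $\kappa(L)\,\tilde u/u<\rho$.

*Proof.* See Appendix C. ∎

We also need to compare the log odds ratios of the two configurations.

**Lemma 12.** For an optimal pair with $u,v>0$, we have $\tanh K\ge\rho\tanh L^*\tanh M^*$.

*Proof.* The claim is symmetric in the two sides, so we may assume $\tilde v\ge\tilde u$. By Proposition 10, $0<\sigma\le u-\tilde u$.

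The logarithmic formula for $f_L$ shows that $K=\frac12\big(f_{\tilde M}(L+\sigma)+f_{\tilde M}(L-\sigma)\big)$. Both terms are positive, so concavity of $\tanh$ gives

$$\tanh K\ge\tanh\tilde M\,\frac{\sinh2L}{\cosh2L+\cosh2\sigma}. \tag{10}$$

Next, the relations $\tanh(\tilde L\pm\tilde u)=\rho\tanh(L\pm u)$ can be written as

$$\tanh\tilde L\pm\tanh\tilde u=\rho\tanh(L\pm u)\,(1\pm\tanh\tilde L\tanh\tilde u).$$

Adding the two and solving for $\tanh\tilde L=\rho\tanh L^*$ gives

$$\tanh L^*=\frac{\sinh2L}{\cosh2L+\cosh2u-\rho\tanh\tilde u\sinh2u}.$$

Finally,

$$\cosh2u-\rho\tanh\tilde u\sinh2u\ge\frac{\cosh(2u-\tilde u)}{\cosh\tilde u}\ge\cosh(2u-2\tilde u)\ge\cosh2\sigma .$$

So the fraction in (10) is at least $\tanh L^*$, while $\tanh\tilde M=\rho\tanh M^*$. ∎

### 4.4 The main result

**Theorem 13.** Inequality (1) holds for all $q_1,q_2$ and all Markov chains $U-X-Y-V$ if and only if

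$$p^*\le p\le1-p^*,$$

where $p^*\in(0.015,\,0.02]$ is given by Definition 4. Moreover, if $0<\rho\le\rho^*$ and $a,b\in(0,1)$, every optimal pair satisfies $|A|=a$ and $|B|=b$ almost surely.

*Proof.* If $\rho>\rho^*$, then (1) fails by Proposition 5. The case $\rho=0$ is trivial. Let $0<\rho\le\rho^*$, so that $\rho<0.97$ and $\Sigma_\rho\ge1$ everywhere by Proposition 7.

Take $a,b\in(0,1)$, and suppose that an optimal pair has $(u,v)\ne(0,0)$. By the symmetries of §4.1, we may assume $u>0$. Proposition 10 gives $\tilde v>0$, hence $v>0$, and the proposition applies to both sides. Combining it with Lemma 11,

$$\frac{\tilde u}{\tilde v}=\frac{\tilde u}{u}\cdot\frac u{\tilde v}<\begin{cases}\dfrac{\kappa(L^*)f'(L^*)}{\iota(L,K)}&\text{if }\sinh L\le3,\\[10pt] \rho&\text{otherwise.}\end{cases}$$

The same bound holds for $\tilde v/\tilde u$, with $M$ in place of $L$. We multiply the two bounds and distinguish three cases.

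*Both $\sinh L$ and $\sinh M$ exceed $3$.* Then $1<\rho^2$, which is false.

*Exactly one does, say $\sinh M$.* Since $\iota\ge1$, we get $1<\rho\,\kappa(L^*)f'(L^*)$. By (4), the right-hand side is the limit of $1/\Sigma_\rho(\tanh L^*,b')$ as $b'\to0$. It is therefore at most $1$, a contradiction.

*Neither does.* Let $\tanh K^*=\rho\tanh L^*\tanh M^*$. By Lemma 12, $K\ge K^*$. The monotonicity of $\iota$ and (4) give

$$1<\frac{\kappa(L^*)f'(L^*)}{\iota(L^*,K^*)}\cdot\frac{\kappa(M^*)f'(M^*)}{\iota(M^*,K^*)}=\frac1{\Sigma_\rho(\tanh L^*,\tanh M^*)}\le1,$$

again a contradiction.

Hence $u=v=0$. As the constraints are tight, $|A|=a$, $|B|=b$ and $R_\rho(a,b)=\varphi(\rho ab)$.

It remains to treat the boundary rates. If $ab=0$, both sides vanish. If $a$ or $b$ equals $1$, apply the interior case to $(cA,cB)$ at its own rates, and let $c\uparrow1$. ∎

**Remark 14.** We record some consequences and comments.

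1. For $a,b\in(0,1)$, let $\theta(a,b)$ be the infimum of the $p_0$ such that BSCs are optimal for all $p\in[p_0,\frac12]$. Theorem 13 gives $\sup_{a,b}\theta(a,b)=p^*$. This proves the threshold conjecture of Dikshtein et al. (2022), uniformly in the rates.
2. Every $\theta(a,b)$ is positive. Indeed, at $\rho=1$ we have $f'=1$ and $\iota(L,K)<\kappa(L)$, so $\Sigma_1(a,b)<1$ by (4). Proposition 5 then bounds $\theta(a,b)$ from below by the root $p$ of $\Sigma_{1-2p}(a,b)=1$.
3. On the diagonal $a=b$, the smallest root $\rho$ of $\Sigma_\rho=1$ is numerically about $0.9694$, reached near $a^2=0.52$. This suggests $p^*\approx0.0153$. What we prove is the formula of Definition 4 and the enclosure $0.015<p^*\le0.02$.

## 5 Conclusion

We have determined exactly when the two-sided analogue of Mrs. Gerber's lemma holds. An envelope argument reduces the problem to the position of one vertex on each Lorenz curve. An asymmetric optimum then forces some pair of BSCs to be locally unstable, so the global threshold equals the local one.

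Two questions are not settled here. For $0<p<p^*$, Proposition 8 reduces $R_\rho(a,b)$ to a maximization over two skews, but we have no closed form for it or for $\theta(a,b)$. Our result also concerns the single-letter problem only, and makes no claim about codes acting on long blocks.

## Appendix A. Proof of Lemma 6

Let $\nu$ take the value $(n\pi)^{-2}$ with probability $6(n\pi)^{-2}$, for $n\ge1$. Then $\mathbb E\nu=\frac1{15}$. The partial fraction expansion of $\coth$ and its derivative give

$$C(x)-1=\frac{x^2}3\,\mathbb E\frac1{1+\nu x^2},\qquad \frac1{\kappa(x)}=\mathbb E\frac1{(1+\nu x^2)^2}.$$

Hence $\kappa(0)=1$, $\kappa'>0$ on $(0,\infty)$, and $G'=2(C-1)/\sinh^2x>0$. Item 1 is Jensen's inequality.

*Item 2.* We have $\kappa'/\kappa=(1-\vartheta)/x$, where

$$\vartheta(x):=\frac{xG'(x)}{G(x)}=\frac{2x\,(C(x)-1)}{\sinh x\cosh x-x}.$$

By Jensen's inequality, $C-1\ge\frac{x^2/3}{1+x^2/15}\ge\frac{x^2}3e^{-x^2/15}$. Also

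$$\sinh x\cosh x-x=\frac{2x^3}3\sum_{j\ge0}\frac{6\cdot4^jx^{2j}}{(2j+3)!}\le\frac{2x^3}3e^{x^2/5},$$

because consecutive coefficients have ratio $\frac4{(2j+4)(2j+5)}\le\frac1{5(j+1)}$. Thus $\vartheta\ge e^{-y}$ with $y=4x^2/15$, and

$$\Big(\frac{\kappa'}{\kappa}\Big)^2\le\frac4{15}\cdot\frac{(1-e^{-y})^2}{y}.$$

The last fraction is maximal at the positive root of $e^y=1+2y$, where it equals $4y/(1+2y)^2$. This root exceeds $\frac54$, since $e^{5/4}<\frac72$. The maximum is therefore below $\frac{20}{49}<\frac5{12}$, which gives $(\kappa'/\kappa)^2<\frac19$.

*Item 3.* Write $\kappa(x)=m(x^2)^2$, with $m(s)=\big(\mathbb E(1+\nu s)^{-2}\big)^{-1/2}$. As a power mean of negative order of increasing affine functions, $m$ is increasing and concave. It satisfies $m(0)=1$ and $m'(0)=\frac1{15}$.

The function $\chi(s)=\frac{\sinh(2\sqrt s)}{2\sqrt s}$ is convex, with $\chi(0)=1$ and $\chi'(0)=\frac23$. The expression $m'\chi-m\chi'$ is negative at $0$ and has derivative $m''\chi-m\chi''\le0$. So $m/\chi$ is decreasing. It follows that

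$$\frac{d\kappa}{d(\sinh^2x)}=2\,m'(x^2)\,\frac{m(x^2)}{\chi(x^2)}$$

is decreasing. ∎

## Appendix B. Proof of Lemma 9

We use Descartes' rule of signs for power series (Pólya and Szegő, 1976, Part Five). It states that the number of positive zeros of a nonzero real entire function, counted with multiplicity, is at most the number of sign changes of its Taylor coefficients.

Fix $L>0$ and let $\vartheta=\vartheta(L)$, which lies in $(0,1)$ by Appendix A. Set

$$S(x)=C(x)-xG(x)=\frac{x^2}{\sinh^2x},\qquad \delta H=H(\xi+L)-H(\xi-L)\ \text{ for any function }H.$$

At $\xi=c\,\kappa(L)$, the derivative we must bound is

$$\partial_LO+\xi\,\frac{\kappa'(L)}{\kappa(L)}\,\partial_\xi O=\frac{-\delta S-\xi\vartheta\,\delta G}{2L^2}.$$

We show that the numerator is nonnegative for all $\xi>0$.

Put $x=2\xi$ and $l=2L$. The addition formulas give

$$-(\cosh l-\cosh x)^2\,\delta S=(l^2+x^2)\sinh l\sinh x-2lx(\cosh l\cosh x-1),$$

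$$(\cosh l-\cosh x)^2\,\delta G=2\sinh l\,(\cosh l-\cosh x+x\sinh x)-2l(\cosh l\cosh x-1).$$

Therefore

$$N(x):=\frac{(\cosh l-\cosh x)^2}{x}\big(-\delta S-\xi\vartheta\,\delta G\big)$$

is an even entire function of $x$. It has a zero of multiplicity at least two at $x=l$. It also vanishes at $0$, because $-\delta S/\xi\to2LG'(L)$ and $\delta G\to2G(L)$ as $\xi\to0$.

For $n\ge1$, the coefficient of $x^{2n}/(2n)!$ in $N$ is

$$\sinh l\,\Big(\frac{l^2}{2n+1}+2n(1-\vartheta)+\vartheta\Big)-(2-\vartheta)\,l\cosh l .$$

This sequence is convex in $n$ and tends to $+\infty$. So it changes sign at most twice, and $N(x)>0$ for large $x$. By Descartes' rule, $x=l$ is the only positive zero and its multiplicity is exactly two. Hence $N\ge0$ on $(0,\infty)$. The endpoint $L=0$ follows by continuity. ∎

## Appendix C. Proof of Lemma 11

*Item 1.* Write $\rho=\tanh J$. For $0\le y\le\tilde u$, let

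$$m(y)=\frac{F_J(\tilde L+y)+F_J(\tilde L-y)}2,\qquad d(y)=\frac{F_J(\tilde L+y)-F_J(\tilde L-y)}2 .$$

Then $m(0)=L^*$, $m(\tilde u)=L$, $d(\tilde u)=u$ and $d'(0)=1/f'(L^*)$.

Set $J_\pm=J\pm\tilde L$, so that $\tilde u<J_-$, and let

$$e_\pm=\frac{\sinh y\cosh y}{2(\sinh^2J_\pm-\sinh^2y)} .$$

From (2), we obtain

$$d=\tfrac12(F_{J_-}+F_{J_+}),\qquad m'=e_--e_+,\qquad d'(y)-d'(0)=\tanh y\,\big(e_-\coth J_-+e_+\coth J_+\big).$$

The first identity gives $d\le F_{J_-}$, that is, $\tanh d\le\tanh y\coth J_-$. Since $d\le u<\operatorname{arsinh}3<1.82$, we also have $\tanh d\ge d/2$. Hence, for $y>0$,

$$d'(y)-d'(0)>e_-\tanh d\ge\tfrac12\,d\,m'.$$

The third identity shows that $(d'(y)-d'(0))/y^2$ is nondecreasing. Integrating, $d-y\,d'(0)\le\frac y3(d'-d'(0))$. Therefore

$$y\,d'-d\ge\tfrac23\,y\,\big(d'-d'(0)\big)>\tfrac13\,y\,d\,m',$$

which says that $(\log(d/y))'>m'/3$. Integrating over $(0,\tilde u]$ and using Lemma 6,

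$$\frac u{\tilde u}\,f'(L^*)>e^{(L-L^*)/3}\ge\frac{\kappa(L)}{\kappa(L^*)} .$$

*Item 2.* The ratio $\tilde u/u$ is the mean of $f'$ over $[L-u,L+u]$. By (3), $f'/\rho$ is nondecreasing in $\rho$, so it suffices to treat $\rho=0.97$. Then $e^{2J}=197/3$, and

$$f'(x)=\frac{\tanh(x+J)-\tanh(x-J)}2\le q(x):=\frac1{1+e^{2(x-J)}} .$$

For $y\ge0$, the sum

$$q(L+y)+q(L-y)=1-\frac{\sinh2(L-J)}{\cosh2(L-J)+\cosh2y}$$

is nonincreasing in $y$ if $L\le J$, and nondecreasing if $L\ge J$.

Let $L_0=\operatorname{arsinh}3=1.818\ldots$, which is less than $J$. Direct evaluation gives

$$G(L_0)=\tfrac{\sqrt{10}}3-\tfrac{L_0}9>0.85,\qquad \kappa(L_0)<1.43,\qquad q(L_0)<0.64 .$$

If $L_0\le L\le J$, then $\tilde u/u\le q(L)$. On this interval $(\log\kappa q)'\le\frac13-2(1-q)<0$. Hence $\kappa(L)\tilde u/u<1.43\cdot0.64<0.97$.

If $L\ge J$, then $\tilde u/u$ is at most the mean of $q$ over $[0,2L]$, which is below $\log(1+e^{2J})/(4L)$. Hence

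$$\kappa(L)\frac{\tilde u}u\le\frac{\log(200/3)}{6\,G(L)}<\frac{4.2}{6\cdot0.85}<0.97 .\qquad∎$$

## References

M. H. DeGroot. Uncertainty, information, and sequential experiments. *The Annals of Mathematical Statistics*, 33(2):404–419, 1962.

M. Dikshtein, O. Ordentlich, and S. Shamai. The double-sided information bottleneck function. *Entropy*, 24(9):1321, 2022.

T. S. Han. Hypothesis testing with multiterminal data compression. *IEEE Transactions on Information Theory*, 33(6):759–772, 1987.

S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics*, 13(4):1251–1279, 1963.

F. Liese and I. Vajda. On divergences and informations in statistics and information theory. *IEEE Transactions on Information Theory*, 52(10):4394–4412, 2006.

G. Pichler. Three conjectures on binary channels for the doubly symmetric binary source. arXiv:2609.27991, 2026.

G. Pichler, P. Piantanida, and G. Matz. Distributed information-theoretic clustering. *Information and Inference*, 11(1):137–166, 2022. arXiv:1602.04605.

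G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.

M. S. M. Sajjadi, O. Bachem, M. Lucic, O. Bousquet, and S. Gelly. Assessing generative models via precision and recall. In *Advances in Neural Information Processing Systems 31*, 2018.

R. Siry, R. Webster, L. Simon, and J. Rabin. On the theoretical equivalence of several trade-off curves assessing statistical proximity. arXiv:2006.11809, 2020.

D. Tang and J. Chen. On the cardinality of optimal representations in the binary-source information bottleneck. arXiv:2610.06627, 2026.

M. B. Westover and J. A. O'Sullivan. Achievable rates for pattern recognition. *IEEE Transactions on Information Theory*, 54(1):299–320, 2008.

H. S. Witsenhausen and A. D. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Transactions on Information Theory*, 21(5):493–501, 1975.

A. D. Wyner and J. Ziv. A theorem on the entropy of certain binary sequences and applications I. *IEEE Transactions on Information Theory*, 19(6):769–772, 1973.
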